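\documentclass[number,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Three separation rates for the two-sample test of sparse stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which small differences between two sparse networks can be detected. The networks follow stochastic block models with common unknown memberships and bounded expected degrees, so the memberships cannot be estimated consistently. Let $\Delta$ be the rescaled difference of the two connectivity matrices, and let $P$ average over the classes of communities that no method can tell apart in the pooled network. The size $n$ runs along a subsequence on which these classes stabilize. For any number of communities, any positive connectivity matrix and all but finitely many densities, a small $\Delta$ is detectable if and only if $n\|P\Delta P\|^2+n\|\Delta P\|^4\to\infty$. Every direction therefore has separation rate $n^{-1/2}$, has rate $n^{-1/4}$, or is undetectable at every vanishing size. One test attains this boundary. It has finite-sample level and is given no parameter of the model.
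\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

The same individuals are often observed in two networks, such as two kinds of social tie or one tie at two dates. A first question about such data is whether both networks come from the same mechanism. Usually there is one copy of each network, and most vertices have few neighbours.

The stochastic block model (SBM) \cite{HLL} is the standard description of community structure; see \cite{Abbe} for a review. When the expected degrees are bounded, every clustering method misclassifies a positive fraction of the vertices. Whether a method can even beat chance is governed by a phase transition, predicted in \cite{DKMZ} and established for two symmetric communities in \cite{MNS,Mas,MNS2}. For general models, Abbe and Sandon \cite{AS} showed that the Kesten--Stigum condition is sufficient, but that it need not be necessary.

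Most two-sample tests for networks need growing degrees. This applies to the embedding test of Tang et al.\ \cite{Tang}, the operator-norm test of Ghoshdastidar et al.\ \cite{GGCL} for one pair of graphs, and the entry-wise test of Fu et al.\ \cite{Fu}. The cycle test of Jin et al.\ \cite{JKLM} is optimal in the worst case over a broad class of models. At average degree $t$ it detects relative differences much larger than $t^{-1/2}$. Auerbach \cite{Auer} obtained finite-sample level by randomly exchanging entries of the two adjacency matrices. For graphs without vertex correspondence, Dan \cite{Dan} related the sample complexity to the order at which a difference appears in subgraph densities.

At bounded degree, the known results concern special models or fixed alternatives. Gangrade et al.\ \cite{Gang} tested for changes of membership in the symmetric two-community model. Lelarge et al.\ \cite{LMX} and Chatterjee et al.\ \cite{CNS} studied labelled and multilayer two-community models against a null without communities. Coja-Oghlan et al.\ \cite{CEJKK} and Mossel et al.\ \cite{MSS} linked weak recovery to testing against such a null. These lower bounds use second moments relative to an Erd\H os--R\'enyi graph. In the two-sample problem the null has communities of its own, and some may be partly recoverable while others are not.

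Wu and Hu \cite{WH} posed the problem of testing equality of the connectivity matrices of two sparse SBMs with common memberships. They resample vertex-to-community deviations, with a view to degrees of order $\log n$. Their power guarantee asks for an entry-wise difference of order at least $n^{-1/2}$, which exceeds the edge probabilities of a sparse network. We find the detection boundary of their problem at bounded degree. Entry-wise differences just above $n^{-3/2}$ are detectable in some directions, others need $n^{-5/4}$, and the rest need at least order $n^{-1}$. Sums and sums of squares of the deviations in \cite{WH} attain the boundary.

The main work is the lower bound. We show that if a contrast between communities cannot be recovered at a slightly higher density, then its posterior mean has mean square $O(1/n)$, whatever else can be recovered (Lemma \ref{l:sharp}). This is an analogue of the sharpness of the percolation transition \cite{AB}. The proof borrows pinning and the cavity method from \cite{Mon,CKPZ}, linear estimators on trees from \cite{EKPS}, and the use of reverse hypercontractivity \cite{MOS} in place of the blowing-up lemma from \cite{LHV}.

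Section \ref{sec2} sets up the problem. Section \ref{sec3} gives the test, its level, its power and the matching lower bound. Section \ref{sec4} contains examples, and Section \ref{sec5} concludes. All proofs are in the supplementary materials that follow.

\section{Two sample test problem on sparse networks}\label{sec2}

Given memberships $g\in[K]^n$, the entries $A_{1,ij},A_{2,ij}$, $i<j$, of two adjacency matrices are independent Bernoulli variables with means $B_{1,g_ig_j}$ and $B_{2,g_ig_j}$. Write
\[
B_1=\frac{t}{2n}(B+\Delta),\qquad B_2=\frac{t}{2n}(B-\Delta),
\]
with $B,\Delta$ symmetric. We call $t$ the density and $G=A_1+A_2$ the pooled network. The hypotheses are
\begin{equation}\label{eq:test}
H_0:\Delta=0\quad vs\quad H_1:\Delta\ne0 .
\end{equation}

\begin{assumption}\label{as1}
The memberships are unobserved and independent with law $\pi$. The parameters $K,\pi,B,t$ are fixed, and all $\pi_k$ and $B_{kl}$ are positive. The matrix $\Delta=\Delta_n$ satisfies $|\Delta_{kl}|\le B_{kl}$.
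\end{assumption}

Functions on $[K]$ carry the inner product $\ip{f}{f'}=\sum_k\pi_kf(k)f'(k)$. A matrix $M$ is identified with the operator $(Mf)(k)=\sum_lM_{kl}\pi_lf(l)$, and $\|M\|^2=\sum_{k,l}\pi_k\pi_lM_{kl}^2$. Let $e_k=1_{\{k\}}/\pi_k$, so that $M_{kl}=\ip{e_k}{Me_l}$.

For a partition $\Pi$ of $[K]$, let $V$ be the space of functions constant on its classes. Let $P$ be the orthogonal projection on $V$, and put $Q=I-P$. The partition is \emph{equitable} if $BV\subset V$, in which case $B$ commutes with $P$.

A clustering $z\in[J]^n$, with $J$ fixed, has the profiles
\[
p_a(z)=\frac1n\sum_{i:z_i=a}e_{g_i},\qquad a\in[J].
\]
Thus $p_a(z)(k)$ is essentially the fraction of community $k$ placed in group $a$. The next statement defines the partition on which the answer to \eqref{eq:test} depends.

\begin{proposition}\label{p:part}
Suppose that Assumption \ref{as1} holds. Every sequence of sizes $n\to\infty$ has a subsequence with the following property. There are at most $K-1$ critical densities, and an equitable partition $\Pi_t$ for every other $t$, constant between critical densities and finer for larger $t$, such that:
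\begin{enumerate}
\item[(i)] every clustering $z$ computed from $G$ has $\|Qp_a(z)\|=O_p(n^{-1/4})$;
\item[(ii)] for some clustering $\hat z$ computed from $G$ and some $c>0$, with probability tending to one,
\begin{equation}\label{eq:span}
\sum_a\ip{f}{p_a(\hat z)}^2\ge c\|f\|^2\quad\text{for all }f\in V.
\end{equation}
\end{enumerate}
Here $V,P,Q$ are those of $\Pi_t$.
\end{proposition}

So two communities share a class of $\Pi_t$ exactly when no clustering separates them better than chance. We call $\Pi_t$ the visible partition. The subsequence is needed only because we do not prove that the critical densities converge. In many cases it can be dropped; see Section \ref{sec4}.

\section{Sign-flipping method}\label{sec3}

The test is built from \emph{designs}. A design consists of:
\begin{itemize}
\item positive integers $J,b$ and rationals $\delta,\beta,\gamma\in(0,1/2)$;
\item a working SBM with $K'$ communities, positive rational parameters $\pi',B'$, and Poisson$(B'_{g_ig_j}/n)$ edge counts;
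\item a rational $K'\times J$ table, and a finitely supported rational law $\Psi$ on $[J]\times\mathbb N^J$.
\end{itemize}
There are countably many designs, and we fix an enumeration of them. Laws on $[J]\times\mathbb N^J=\{x_1,x_2,\dots\}$ are compared in the metric $\sum_r2^{-r}|\Psi(x_r)-\Psi'(x_r)|$. A \emph{perturbation} of a graph selects each pair of vertices with probability $\beta$ and replaces its edge count by a Poisson$(b/n)$ variable. Each design gives a $p$-value as follows.

\emph{Step 1.} Assign each edge of either network independently to one of three parts, with probabilities $1-2\delta,\delta,\delta$. Let $G^0,G^1$ be the pooled networks of the first two parts. Let $D$ be the difference of the two adjacency matrices in the third.

\emph{Step 2.} For a graph, let $z^*$ maximize the posterior probability, in the working model, that the table $(n^{-1}\#\{i:g_i=k,z_i=a\})_{k,a}$ is within $\gamma$ of the design's table in $\ell^1$. Break ties uniformly. Apply $z^*$ to $\lceil e^{(b+2)\beta n}\rceil$ independent perturbations of $G^0$ to get a list of candidates.

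\emph{Step 3.} For a candidate $z$, record at each vertex its group and its numbers of $G^1$-edges to the $J$ groups. Let $\hat z$ be a candidate for which the empirical law of these records is closest to $\Psi$.

\emph{Step 4.} Form the deviations $\hat\rho_{ia}=\sum_{j:\hat z_j=a}D_{ij}$, which are unnormalized versions of those in \cite{WH}, and put
\[
T=\frac1{\sqrt n}\sum_{a,a'}\Big|\sum_{i:\hat z_i=a}\hat\rho_{ia'}\Big|
+\frac1{\sqrt n}\Big|\sum_{i,a}\hat\rho_{ia}^2-\sum_{i,j}D_{ij}^2\Big| .
\]
Following \cite{Auer}, let $T^*$ be the same statistic after each $D_{ij}=D_{ji}$ is multiplied by an independent fair sign. The $p$-value is the probability, over these signs, that $T^*\ge T$.

The test rejects $H_0$ if, for some $s\le n$, the $s$-th design has $p$-value at most $2^{-s}\alpha$.

\begin{theorem}\label{t:level}
For every $n$, the test has level $\alpha$ whenever $A_1,A_2$ have independent Bernoulli entries and $\E A_1=\E A_2$. In particular it has level $\alpha$ under $H_0$, conditionally on $g$.
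\end{theorem}

\begin{assumption}\label{as2}
The size $n$ runs along a subsequence given by Proposition \ref{p:part}, and $t$ is not critical.
\end{assumption}

With $P$ the projection of $\Pi_t$, define
\[
d_n(\Delta)=n\|P\Delta P\|^2+n\|\Delta P\|^4 .
\]

\begin{theorem}\label{t:power}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. If $d_n(\Delta_n)\to\infty$, then for every $\alpha\in(0,1)$ the power of the test tends to one.
\end{theorem}

No test does better, even one that knows all the parameters.

\begin{theorem}\label{t:lower}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\PP_\Delta$ be the law of $(A_1,A_2)$. There are $\varepsilon_0,C>0$ such that, whenever $\|\Delta_n\|\le\varepsilon_0$,
\[
d_{\rm TV}(\PP_{\Delta_n},\PP_0)\le\Big(1-e^{-C\|\Delta_n\|^2-Cd_n(\Delta_n)}\Big)^{1/2}+o(1).
\]
\end{theorem}

For $\|\Delta_n\|\le\varepsilon_0$, a test with both errors tending to zero therefore exists if and only if $d_n(\Delta_n)\to\infty$. Along a fixed direction this gives three cases.

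\begin{corollary}\label{c:three}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and $\Delta_n=\varepsilon_nH$, where $H$ is fixed and $0<\varepsilon_n\to0$. Put
\[
\varepsilon_n^*=\begin{cases}n^{-1/2},&PHP\ne0,\\ n^{-1/4},&PHP=0,\ HP\ne0,\\ 1,&HP=0.\end{cases}
\]
If $\varepsilon_n/\varepsilon_n^*\to\infty$, the power of the test tends to one. If $\varepsilon_n/\varepsilon_n^*\to0$, every level-$\alpha$ test has power at most $\alpha+o(1)$.
\end{corollary}

In the first case, edge totals between visible classes change. In the second, the totals are unchanged, but some vertices gain edges to a visible class and others lose them, so the $\hat\rho_{ia}$ are overdispersed. In the third, no vertex changes its expected number of edges to any visible class.

\section{Examples}\label{sec4}

Let $\lambda_1$ be the largest eigenvalue of the operator $B$. Let $\Pi^{\rm eq}$ be its coarsest equitable partition, which colour refinement computes.

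\begin{proposition}\label{p:ex}
Suppose that Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[(a)] $\Pi_t$ refines $\Pi^{\rm eq}$, and equals it if $t\lambda_1<1$.
\item[(b)] $V$ contains every eigenvector of $B$ whose eigenvalue satisfies $t\lambda^2\ge\lambda_1$. If all nonzero eigenvalues satisfy this, two communities share a class exactly when their rows of $B$ are equal.
\item[(c)] Let $\pi=(\frac12,\frac12)$, $B_{11}=B_{22}=a$ and $B_{12}=b\ne a$. The only critical density is $t_c=2(a+b)/(a-b)^2$.
\end{enumerate}
\end{proposition}

Whenever these facts determine $\Pi_t$, it is the same for all subsequences, and Corollary \ref{c:three} holds along all $n$.

\subsection{Communities with different degrees}
If the communities have distinct expected degrees, $\Pi^{\rm eq}$ consists of singletons. Every direction then has rate $n^{-1/2}$ at every density, as if $g$ were known. This holds even without a giant component.

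\subsection{Two symmetric communities}
In case (c), all three rates occur.
\begin{center}
\begin{tabular}{llcc}
\toprule
Change & $(H_{11},H_{12},H_{22})$ & $t<t_c$ & $t>t_c$\\
\midrule
overall density & $(1,1,1)$ & $n^{-1/2}$ & $n^{-1/2}$\\
one community gains, one loses & $(1,0,-1)$ & $n^{-1/4}$ & $n^{-1/2}$\\
assortativity & $(1,-1,1)$ & $1$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
For $t_c<t<2t_c$, the parametric rate is attained although neither network alone can be clustered better than chance under $H_0$.

\subsection{A hidden split inside a visible class}
Let $\pi=(\frac12,\frac14,\frac14)$, $B_{11}=a$, $B_{12}=B_{13}=c$, $B_{22}=B_{33}=b+x$ and $B_{23}=b-x$, with $a\ne b$ and $0<x<b$. There is one critical density, and it lies in $[1/\lambda_1,4\lambda_1/x^2]$. Below it the classes are $\{1\}$ and $\{2,3\}$, and membership in them is only partly recoverable. A change in $x$ must have at least constant size at every density below the critical one. At every density above it, the rate is $n^{-1/2}$.

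\section{Conclusion}\label{sec5}

We have found the detection boundary for small differences between two bounded-degree SBMs with common memberships. Up to constants, it depends on the null model only through the visible partition.

The results are information-theoretic. Steps 2 and 3 take exponential time, and we report no simulations. Any clustering of $(G^0,G^1)$ that satisfies \eqref{eq:span} can replace these steps, with the same proofs of level and power. The rates at the critical densities remain open, as does the degree-corrected problem raised in \cite{WH}.

\section*{Supplementary materials}

\subsection*{S1. Conventions}

We work in the Poisson model, in which the entries of $A_1,A_2$ are Poisson with the same means. Then $G$ has independent Poisson$(tB_{g_ig_j}/n)$ edge counts for every $\Delta$. Each edge carries a sign recording its network. Given $(g,G)$, the signs are independent with means $\Delta_{g_ig_j}/B_{g_ig_j}$. A lower density is obtained by deleting edges at random.

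Nothing is lost by this. Given $g$, the likelihood ratio of the Bernoulli model to the Poisson model is at most $\exp(C\,\#\text{edges}/n)$. So events of vanishing Poisson probability have vanishing Bernoulli probability. Conversely, truncating the Poisson counts at one changes each mean by $O(n^{-2})$. The truncated model is at squared Hellinger distance $O(1/n)$ from the Bernoulli model, so Theorem \ref{t:lower} transfers as well.

Constants $c,C$ do not depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. We write $\emp$ for the empirical law over vertices and $W$ for the $1$-Wasserstein distance.

Let $\cD=\{u\ge0:\ip{\one}{u}=1\}$ be the set of densities with respect to $\pi$. A \emph{predictor} is a possibly randomized map $G\mapsto q\in\cD^n$. Put
\[
\|q\|_n^2=\frac1n\sum_i\|q_i\|^2,\qquad \Gamma(q)=\frac1n\sum_i\big(2q_i(g_i)-\|q_i\|^2\big).
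\]
If $m_i=\E[e_{g_i}\mid\cY]$ are the posterior densities given data $\cY$, and $q$ is $\cY$-measurable, then
\begin{equation}\label{eq:gain}
\E[\Gamma(q)\mid\cY]=\|m\|_n^2-\|m-q\|_n^2 .
\end{equation}

\subsection*{S2. The optimal predictor}

Let $L_n(t,\eta)$ be the supremum of the $x$ for which some predictor has $\PP(\Gamma\ge x)\ge e^{-\eta n}$. Pass to a subsequence on which it converges for all rational $t,\eta>0$, and put $L_t=\lim_{\eta\downarrow0}\lim_nL_n(t,\eta)$. \emph{In Sections S2--S5, $t$ is rational.} For every $\gamma>0$ there is $\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:upper}
\PP(\Gamma(q)\ge L_t+\gamma)\le e^{-\eta n}\quad\text{for every predictor }q.
\end{equation}

Some predictors $q^n$ reach $\Gamma\ge L_t-o(1)$ with probability $e^{-o(n)}$. Relabelling the vertices at random makes them permutation equivariant. Cover the compact space of laws on $[K]\times\cD$ by $e^{o(n)}$ balls of radius $o(1)$, and keep the most likely ball. Along a further diagonal subsequence we obtain laws $\xi_t$ with
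\begin{equation}\label{eq:xi}
\PP\big(W(\emp(g,q^n),\xi_t)\le o(1)\big)\ge e^{-o(n)},\qquad \int(2u(k)-\|u\|^2)\,d\xi_t=L_t .
\end{equation}
This is the subsequence of Proposition \ref{p:part}.

The first marginal of $\xi_t$ is $\pi$, since other label frequencies are exponentially unlikely. Call the second marginal $\zeta_t$. By \eqref{eq:upper}, applying a continuous map $\cD\to\cD$ to $u$ cannot increase the integral in \eqref{eq:xi}. So $u$ is the best mean-square predictor of $e_k$ given $u$, that is, $\E_{\xi_t}[e_k\mid u]=u$. Hence
\[
\xi_t(k,du)=\pi_ku(k)\zeta_t(du),\qquad \int u\,d\zeta_t=\one,\qquad \int\|u\|^2d\zeta_t=L_t .
\]

\begin{lemma}\label{l:amp}
Let $b\ge t\max B_{kl}$ and $\beta\in(0,1/2)$; here $t$ may be real. There is $\eta>0$ with the following property. Suppose that a randomized equivariant rule $z$, assigning a value to each vertex, has $\PP(\emp(g,z(G))\in F_n)\ge e^{-\eta n}$ for some sets $F_n$. Apply $z$ to $\lceil e^{(b+2)\beta n}\rceil$ independent perturbations of $G$. Then w.o.p.\ some output has $\emp(g,z)$ within total variation distance $\beta$ of $F_n$.
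\end{lemma}

\begin{proof}
Take $\beta_1$ much smaller than $\beta^2$, and then $\eta$ small. By equivariance, the success probability given $g$ depends only on the label counts. Counts farther than $\beta_1n$ from $n\pi$ in $\ell^1$ have total probability at most $e^{-\eta n}/2$. So some count vector within this distance has success probability at least $e^{-\eta n}/2$. W.o.p., changing at most $\beta_1n$ labels turns $g$ into a vector $g'$ with these counts.

Fix such $g,g'$. Let $\phi(G)$ be the probability, over the randomness of $z$, that $\emp(g',z(G))\in F_n$. The likelihood ratio of the laws of $G$ given $g'$ and given $g$ has second moment at most $e^{C\beta_1n}$. By Cauchy--Schwarz,
\[
\E_g\phi\ge(\E_{g'}\phi)^2e^{-C\beta_1n}\ge e^{-\beta^2n/4}.
\]

Let $\mathcal N$ be the Markov operator that resamples each coordinate of a product space with probability $\beta$. By \cite[Corollary 1.11]{MOS}, $\|\mathcal N\phi\|_{q}\ge\|\phi\|_{p}$ for positive $\phi$, whenever $q<p<1$ and $1-\beta\le(1-p)/(1-q)$. This is stated for finite spaces, and extends by approximation to countable spaces and bounded $\phi\ge0$. Apply it to the edge counts given $g$, with $p=-q=\beta/2$. We get $\E_g(\mathcal N\phi)^{-\beta/2}\le1/\E_g\phi$. By Markov's inequality, $\mathcal N\phi(G)\ge e^{-\beta n}$ except with probability $e^{-\beta^2n/4}$.

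At most $\beta n^2$ pairs are resampled, except with probability $e^{-cn^2}$. For $\lambda\le b/n$, the Poisson$(\lambda)$ law is at most $e^{b/n}$ times the Poisson$(b/n)$ law. Each perturbation therefore succeeds with probability at least $e^{-(b+1)\beta n}/2$, and w.o.p.\ one of them does. \qed
\end{proof}

We now enrich the data. Let $\Pi$ be a partition with $Pu=u$ for $\zeta_t$-almost every $u$. Let $E_0,E_1,E_2$ be symmetric matrices of norm at most $\varepsilon$. The data $\cY(\iota,\theta)$ are obtained from $G$ as follows.
\begin{itemize}
\item Each edge $ij$ independently gets a colour $c\in\{0,1,2\}$ and a sign $\pm$, with probability $(1\pm E_{c,g_ig_j}/B_{g_ig_j})/6$. We call the pair its mark.
\item The $\Pi$-class of each vertex is revealed independently with probability $h$.
\item The labels of the last $\theta$ vertices are revealed.
\item The first $\iota$ vertices are deleted, with everything attached to them.
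\end{itemize}
Let $m$ be the posterior densities given $\cY=\cY(\iota,\theta)$. Let $m^S$ be those given also the labels on a set $S$.

\begin{lemma}\label{l:post}
For every $\gamma>0$ there is $h_0>0$ such that the following holds for each fixed $h\in(0,h_0]$, uniformly in $\varepsilon\le h_0$ and $\iota,\theta\le\sqrt n$. W.o.p., $W(\emp(m),\zeta_t)\le\gamma$, and $\E[\|m^S-m\|_n^2\mid\cY]\le\gamma^2$ for all $S$ with $|S|\le\sqrt n$.
\end{lemma}

\begin{proof}
Let $\gamma'$ be small. Deleted vertices change averages by $o(1)$, which we ignore.

Replace the marks and all revealed values by uniform guesses. Any $\cD^n$-valued function of these fake data is a predictor. W.o.p.\ there are at most $Cn$ edges and $2hn$ revealed classes. On this event, given $(g,G)$, the true law of the extra data is at most $e^{C(h+\varepsilon)n+C\sqrt n}$ times the fake law. If $h_0$ is small, \eqref{eq:upper} gives
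\begin{equation}\label{eq:cheap}
\Gamma(q)\le L_t+\gamma'\quad\text{w.o.p., for every function $q$ of }(\cY,g_S).
\end{equation}

Next let $\iota=0$. Apply Lemma \ref{l:amp} to \eqref{eq:xi}, and discard the outputs with $W(\emp(q),\zeta_t)>\gamma'$. If $\beta$ is small, w.o.p.\ a remaining output has $\Gamma(Pq)\ge L_t-\gamma'$. The value $\Gamma(Pq)$ depends on $g$ only through the classes. By Hoeffding's inequality, the revealed classes estimate it within $\gamma'$, except with probability $2e^{-ch^2\gamma'^2n}$. For small $\beta$ a union bound over the list applies. The output $\hat q$ with the best estimate then satisfies, w.o.p.,
\[
\Gamma(P\hat q)\ge L_t-3\gamma',\qquad W(\emp(P\hat q),\zeta_t)\le\gamma' .
\]
For $\iota>0$, construct $\hat q$ as if the deleted vertices were isolated and unrevealed. Given $g$, that event is independent of $\cY$ and has probability at least $e^{-C\iota}$. So the same conclusion holds.

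Take conditional expectations and use \eqref{eq:gain}. There are $e^{o(n)}$ sets $S$, so w.o.p., for all of them,
\[
L_t-4\gamma'\le\|m\|_n^2-\|m-P\hat q\|_n^2\le\|m\|_n^2\le\E[\|m^S\|_n^2\mid\cY]\le L_t+2\gamma' .
\]
Thus $\|m-P\hat q\|_n^2$ and $\E[\|m^S-m\|_n^2\mid\cY]$ are at most $6\gamma'$. \qed
\end{proof}

\subsection*{S3. The cavity formula and the visible partition}

Let $\TT$ be a Poisson$(t)$ Galton--Watson tree cut at depth $R$. Its $\ell$ vertices at depth $R$ are called leaves, and the other $\iota$ vertices are interior. Each edge $vw$ has a uniform mark $(c,\pm)$ and the matrix $B_{[vw]}=B\pm E_c$. Each interior vertex has a factor $\psi_v$, equal to $\one$ with probability $1-h$ and to $Pe_k$ with probability $h\pi_k$. Given vectors $U_j=u_j$ at the leaves, set
\[
U_v=\psi_v\,e^{t(\one-B\one)}\prod_{w\text{ child of }v}B_{[vw]}U_w ,
\]
with pointwise products. The root vector $U(u_1,\dots,u_\ell)$ is multilinear. Let $U^\circ$ be its version with all $\psi_v=\one$ and $E_c=0$, and put $Z^\circ=\ip{\one}{U^\circ}$.

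We write $X\lesssim Y$ for $\|X\|\le C^{|\TT|}Y$. For fixed $R$, $\E C^{|\TT|}$ is finite for every $C$, by induction on $R$. For arguments in $\cD$, both $\ip{\one}{U}$ and its reciprocal are $\lesssim1$.

In the \emph{reference experiment}, draw $\TT$, restricted to $|\TT|\le\sqrt n$, and draw a root label $k\sim\pi$. Then draw labels and data $\cY(\iota,\theta)$, called the outside. Attach the leaves to independent uniform outside vertices $w_1,\dots,w_\ell$. Let $\omega=\|\hat\pi-\pi\|+1/n$, where $\hat\pi$ gives the outside label frequencies. Write $[\,\cdot\,]$ for the posterior average over the outside labels given the outside data.

\begin{lemma}\label{l:cav}
Fix $R$, and let $\theta\le\sqrt n$. In $\cY(0,\theta)$, consider $g_1$, the depth-$R$ neighbourhood of vertex $1$, and the labels and data outside its interior. Up to total variation $O((1+\theta)/n)$, their joint law has density $U(e_{g_{w_1}},\dots,e_{g_{w_\ell}})(k)+O(C^{|\TT|}\omega)$ with respect to the reference experiment. Let $\tilde U$ be the average $[\,\cdot\,]$ of this density, and let $\tilde Z=\ip{\one}{\tilde U}$. Then $1/\tilde Z\lesssim1$, and for bounded $\phi$,
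\begin{equation}\label{eq:cav}
\E\phi(m_1)=\E_{\rm ref}\,\tilde Z\phi(\tilde U/\tilde Z)+O((1+\theta)/n).
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the set of vertices at distance less than $R$ from vertex $1$. By first-moment counts, except with probability $O((1+\theta)/n)$, the edges meeting $I$ form a tree with at most $\sqrt n$ vertices and $I$ avoids the last $\theta$ vertices.

A marked rooted tree with $e$ edges has $n^e(1-O(e(e+\theta)/n))/|\mathrm{Aut}|$ admissible copies. Given $g$, a copy is the neighbourhood with probability
\[
\Big(\frac t{6n}\Big)^e\prod_{vw}B_{[vw],g_vg_w}\cdot\exp\Big(-\frac tn\sum_{\{i,j\}\cap I\ne\emptyset}B_{g_ig_j}\Big).
\]
The exponential equals $\prod_{v\in I}e^{-t(B\one)(g_v)}$ times $e^{O(\iota\omega+\iota^2/n)}$. The reference probability of the marked tree is $(t/6)^ee^{-t\iota}/|\mathrm{Aut}|$. The revealed classes in $I$ have likelihood ratio $\prod_v\psi_v(g_v)$. Summing over the interior labels other than $g_1$ gives the density and the bound on $1/\tilde Z$. Coinciding $w_j$ carry mass $O(1/n)$. The identities of the interior vertices are uninformative by exchangeability, so Bayes' rule gives \eqref{eq:cav}. \qed
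\end{proof}

In the reference experiment, $m$ denotes the outside posterior. For a leaf $j$, consider the product law with density $m_{w_j}$ at $j$ and $Pm_{w_{j'}}$ at each other leaf $j'$. Let $\tau_j$ be its total variation distance from the posterior law of $(g_{w_1},\dots,g_{w_\ell})$. Reveal these labels one at a time, starting with $j$. On the event of Lemma \ref{l:post}, each later conditional density is on average within $\gamma$ of $m_{w_{j'}}$, which is on average within $\gamma$ of $Pm_{w_{j'}}$. On that event,
\begin{equation}\label{eq:tau}
\E[\tau_j\mid\TT,\cY,w_j]\le2\ell\gamma .
\end{equation}

The \emph{planted tree} has root label with law $\pi$. A vertex with label $k$ has Poisson$(tB_{kl}\pi_l)$ children with label $l$, down to depth $R$. A leaf with label $k$ carries a message with law $u(k)\zeta_t(du)$. We observe the shape and the messages. These observations have density $Z^\circ(u_1,\dots,u_\ell)$ with respect to the shape of $\TT$ with independent $\zeta_t$-messages, and the root posterior is $U^\circ/Z^\circ$.

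\begin{lemma}\label{l:fix}
\begin{enumerate}
\item[(a)] For every $R$, the root posterior of the planted tree has law $\zeta_t$.
\item[(b)] The span $V_t$ of the support of $\zeta_t$ is the space of an equitable partition $\Pi_t$. It is the unital algebra generated by $BV_t$.
\item[(c)] If $t<t'$, then $\int\phi\,d\zeta_t\le\int\phi\,d\zeta_{t'}$ for continuous convex $\phi$, and $V_t\subset V_{t'}$.
\item[(d)] Reveal each leaf label of the planted tree with probability $h'$. The mean square change of the root posterior tends to zero as $h'\to0$, uniformly in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Pi$ to be the singletons, $E_c=0$ and $\theta=0$. Let $n\to\infty$ and then $\gamma,h\to0$. By Lemmas \ref{l:post} and \ref{l:cav} and \eqref{eq:tau}, the neighbourhood with its root label, leaf labels and messages $m_{w_j}$ converges in law to the planted tree. Also $\tilde U-U^\circ(m_{w_1},\dots,m_{w_\ell})\to0$ in probability. The law of $m_1$ tends to $\zeta_t$ by Lemma \ref{l:post}, so \eqref{eq:cav} gives (a).

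For (b), let $\mathcal A$ be the unital algebra generated by $BV_t$. Part (a) with $R=1$ and multilinearity give $V_t=e^{-tB\one}\mathcal A$. Since $\one\in V_t$, we have $B\one\in\mathcal A$, so $e^{-tB\one}$ is an invertible element of $\mathcal A$. Hence $V_t=\mathcal A\supset BV_t$. Every unital algebra of functions on $[K]$ is the space of a partition.

For (c), couple the two densities by deleting edges, with the same revealed labels. The posterior at $t$ is a conditional expectation of the posterior at $t'$, so Jensen's inequality applies. Taking $\phi$ to be the distance to $V_{t'}$ gives the inclusion.

For (d), reveal further labels of the graph at rate $h'$. At each vertex whose neighbourhood is a tree, predict $U^\circ/Z^\circ$. Use $e_{g_{w_j}}$ at newly revealed leaves, and the old outside posterior $m_{w_j}$ at the other leaves. At the remaining vertices predict $\one$. In the limit above, $\E\Gamma$ tends to the mean squared norm of the new root posterior. By (a), this equals $L_t$ plus the mean square change. By \eqref{eq:cheap}, it is at most $L_t+\gamma'$ once $h'$ is small, whatever $R$ is. \qed
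\end{proof}

From now on $\Pi=\Pi_t$ and $V=V_t$.

\subsection*{S4. Contraction on the tree}

Constants in this section do not depend on $r$ or $R$. For $u_1,\dots,u_{r-1}\in\cD$, acting by multiplication, consider the path operator $N=Bu_1B\cdots u_{r-1}B$. Put
\[
Z(N)=\ip{\one}{N\one},\qquad \chi(N)=Z(N)^{-2}\max_{k,k',l,l'}|N_{kl}N_{k'l'}-N_{kl'}N_{k'l}| .
\]
Since $B$ is positive, $cZ(N)\le N_{kl}\le CZ(N)$. The following facts hold for $u,u'\in\cD$.
\begin{enumerate}
\item[(F1)] $Z(NuN')\asymp Z(N)Z(N')$. By the Cauchy--Binet formula, $\chi(NuN')\le C\chi(N)\chi(N')$.
\item[(F2)] Under the law proportional to $\pi_ku(k)N_{kl}u'(l)\pi_l$, the cross-covariance of $e_k$ and $e_l$ has norm at most $C\chi(N)$. If $u,u'$ are fixed and positive, it has norm at least $c\chi(N)$. Indeed, each covariance of indicators is a sum of $2\times2$ minors of the joint law, and each minor is at most a constant times the largest covariance.
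\item[(F3)] $\|Nu/\ip{\one}{Nu}-N\one/Z(N)\|\le C\chi(N)$, by the same expansion in minors.
\item[(F4)] If all $u_i\in V$, then $N$ commutes with $P$ and $\|QNQ\|\le CZ(N)\chi(N)$. Indeed, for $f,f'\perp V$ we have $Z(N)\ip{f}{Nf'}=\ip{\one}{N\one}\ip{f}{Nf'}-\ip{f}{N\one}\ip{\one}{Nf'}$.
\end{enumerate}
With independent $u_i\sim\zeta_t$, define $H_0=\Lambda_0=1$ and
\[
H_r(t)=t^r\,\E\frac{\|QNQ\|^2}{Z(N)},\qquad \Lambda_r(t)=t^r\,\E\,Z(N)\chi(N)^2 .
\]

We shall sum over one leaf, or over ordered pairs of leaves, of $\TT$ with independent $\zeta_t$-messages. Together with the root, the chosen leaves span a path or a tripod. The \emph{side factor} of an interior vertex of this subtree is $e^{t(\one-B\one)}\prod BU^\circ_w$, the product being over its children outside the subtree. By Mecke's formula \cite{LP}, each edge of the subtree contributes a weight $t$, and the side factors become independent copies of $U^\circ$ for the remaining depths. If the summand is homogeneous of degree one in each side factor, Lemma \ref{l:fix}(a) lets us replace them by independent $\zeta_t$-variables. We call this the \emph{path rule}.

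\begin{lemma}\label{l:growth}
We have $\limsup_r\Lambda_r(t)^{1/r}\le1$. If $t<t'$ and $\Pi_t=\Pi_{t'}$, then $\limsup_rH_r(t)^{1/r}\le t/t'$.
\end{lemma}

\begin{proof}
In the planted tree with root $o$, let $Y_v$ be $e_{g_v}$ minus its posterior mean. Let $\mathsf C_{vw}$ be the posterior cross-covariance operator of $Y_v$ and $Y_w$. By Lemma \ref{l:fix}(a), $\zeta_t$ has an atom at the positive density proportional to $e^{-tB\one}$. So the path rule and (F2) give
\[
\sum_j\nolimits^{\E}\|\mathsf C_{oj}\|^2:=\E\sum_j\|\mathsf C_{oj}\|^2\asymp\Lambda_R .
\]

A tripod branching at depth $r$ has path operators $N_0,N_1,N_2$ of lengths $r,R-r,R-r$. The operator $N_0$ is omitted when $r=0$. The weight $Z^\circ$ of the tripod is at most $C\prod_iZ(N_i)$. By (F1) and (F2), the covariance between two of its ends is at most $C$ times the product of $\chi$ over the two arms joining them. Hence
\[
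\E\sum_{j\ne j'}\|\mathsf C_{oj}\|\|\mathsf C_{jj'}\|\|\mathsf C_{oj'}\|\le C\sum_{r<R}\Lambda_r\Lambda_{R-r}^2 .
\]
Reveal leaves at rate $h'$, and let $S$ be the sum of $\mathsf C_{oj}Y_j$ over the revealed leaves. Then
\[
\E\ip{Y_o}{S}\ge ch'\Lambda_R,\qquad \E\|S\|^2\le Ch'\Lambda_R+Ch'^2\sum_{r<R}\Lambda_r\Lambda_{R-r}^2 .
\]

Suppose that $\lambda=\limsup\Lambda_r^{1/r}>1$. It is finite, since $\Lambda_r\le C^r$. Choose $\mu\in(\sqrt\lambda,\lambda)$. The sequence $\Lambda_r\mu^{-r}$ is unbounded, so it has infinitely many record times $R$. At these, $\Lambda_R\to\infty$ and $\Lambda_{R-r}\le\mu^{-r}\Lambda_R$, so the last sum is at most $C\Lambda_R^2$. Take $h'=1/\Lambda_R$. The mean square change of the root posterior is at least $(\E\ip{Y_o}{S})^2/\E\|S\|^2\ge c$. This contradicts Lemma \ref{l:fix}(d).

Finally, $\|QNQ\|^2/Z(N)$ is convex in each $u_i$, being a squared norm of a linear map divided by a positive linear form. Lemma \ref{l:fix}(c) and (F4) give $H_r(t)\le(t/t')^rH_r(t')\le C(t/t')^r\Lambda_r(t')$. \qed
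\end{proof}

For leaf messages $u_j\in\cD$, put
\[
X_j=U^\circ(Pu_1,\dots,Qu_j,\dots,Pu_\ell)\in V^\perp,\qquad \bar Z=Z^\circ(Pu_1,\dots,Pu_\ell).
\]
For a law $\nu$ on $\cD$, let $v(\nu)=\int\|Qu\|^2d\nu$ and $\bar a(\nu)=\int Qu\,d\nu$. In the next lemma the cross terms do not vanish, because $Qu$ and $Pu$ may be dependent under $\nu$.

\begin{lemma}\label{l:contr}
Suppose that $\Pi_t=\Pi_{t'}$ for some rational $t'>t$. There is a function $\kappa\ge0$ of the shape of $\TT$, with $\E\kappa(\TT)\to0$ as $R\to\infty$, such that for every $\nu$ and independent $u_j\sim\nu$,
\[
\E\Big[\frac{\|\sum_jX_j\|^2}{\bar Z}\Bigm|\TT\Big]\le\kappa(\TT)v(\nu)+C^{|\TT|}\Big(W(\nu,\zeta_t)v(\nu)+v(\nu)^{1/2}\|\bar a(\nu)\|\Big).
\]
\end{lemma}

\begin{proof}
Consider the term $\ip{X_j}{X_{j'}}/\bar Z$, and write $a=Qu_j$ and $a'=Qu_{j'}$. The term is Lipschitz in the other messages with constant $\lesssim\|a\|\|a'\|$. We may therefore give those messages the law $\zeta_t$, at a cost $\lesssim W(\nu,\zeta_t)v(\nu)$. All side factors lie in $V$, and the term is homogeneous of degree one in each. We normalize them to lie in $\cD$, and restore the normalizing constants when using the path rule.

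If $j=j'$, the term is at most $C\|a\|^2\|QNQ\|^2/Z(N)$, where $N$ is the operator of the path to $j$.

If $j\ne j'$, let $u,u'$ be the side factors at the root and at the branch point. Put $y=N_1Pu_j/\ip{\one}{N_1Pu_j}$ and $y_0=N_1\one/Z(N_1)$. Define $y',y_0'$ likewise from $N_2$ and $u_{j'}$. The two denominators cancel, and the term equals
\[
F(y,y')=\frac{\big\langle uN_0\big(u'(N_1a)y'\big),\,uN_0\big(u'y(N_2a')\big)\big\rangle}{\ip{u}{N_0(u'yy')}} .
\]
When the branch point is the root, omit $N_0$ and $u'$.

On the segments from $y_0$ to $y$ and from $y_0'$ to $y'$, the arguments lie in $V$ and are bounded above and below. The numerator is bilinear on $V\times V$, and $N_0,N_1,N_2$ act in it only on $V^\perp$. The denominator is bilinear, with norm at most $CZ(N_0)$ and value at least $cZ(N_0)$. Bounding the mixed second derivative and using (F3),
\begin{multline*}
|F(y,y')-F(y,y_0')-F(y_0,y')+F(y_0,y_0')|\\
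\le C\|a\|\|a'\|\frac{\|QN_0Q\|^2}{Z(N_0)}\prod_{i=1,2}\|QN_iQ\|\chi(N_i).
\end{multline*}
The quantity $F(y,y_0')$ depends on $u_{j'}$ only through $a'$, and linearly. So its expectation is $\lesssim v(\nu)^{1/2}\|\bar a(\nu)\|$. The same holds for $F(y_0,y')$ and $F(y_0,y_0')$.

Let $\kappa(\TT)$ be the sum of the coefficients of $\|a\|^2$ and $\|a\|\|a'\|$ in these bounds, averaged over the $\zeta_t$-messages. By Cauchy--Schwarz, $(t^r\E\|QNQ\|\chi(N))^2\le H_r\Lambda_r$. The path rule now gives
\[
\E\kappa(\TT)\le CH_R+C\sum_{r<R}H_rH_{R-r}\Lambda_{R-r},
\]
which tends to zero by Lemma \ref{l:growth}. \qed
\end{proof}

\subsection*{S5. Sharpness}

Let $M_\iota(\theta)=\E\|Qm_i\|^2$ for the data $\cY(\iota,\theta)$, where $i$ is neither deleted nor among the last $\theta$ vertices. Put $M=M_0$. By Jensen's inequality, $M_\iota(\theta)$ is nondecreasing in $\theta$ and at most $M(\theta)$.

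\begin{lemma}\label{l:sharp}
Suppose that $\Pi_t=\Pi_{t'}$ for some rational $t'>t$. There are $h,\varepsilon,C>0$ such that, for large $n$ and all $E_c$ of norm at most $\varepsilon$,
\[
M(1)\le C(n^{-1}+\sigma^2),\qquad \sigma=\max_c\|E_cP\| .
\]
\end{lemma}

\begin{proof}
Let $\theta\le\sqrt n$. We use \eqref{eq:cav} with $\phi(u)=\|Qu\|^2$, so we must bound $\E_{\rm ref}\|Q\tilde U\|^2/\tilde Z$. Put $u_j=m_{w_j}$ and $a_j=Qu_j$. Let $a_j'$ be the posterior mean of $Qe_{g_{w_j}}$ given the outside data and the labels of the other leaves. Put
\[
\omega'=[\omega]+\sigma,\qquad \tau_j'=\tau_j+\varepsilon+1\{\text{some }\psi_v\ne\one\}.
\]

\emph{Linearization.} Let $U'$ be $U$ with each $E_c$ replaced by $QE_cQ$. Then $U-U'\lesssim\sigma$ on $\cD^\ell$, and $U'$ maps $V^\ell$ into $V$. Write $f_j=e_{g_{w_j}}$. Telescoping gives
\[
QU'(f_1,\dots,f_\ell)=\sum_jQU'(f_1,\dots,f_{j-1},Qf_j,Pf_{j+1},\dots,Pf_\ell).
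\]
Under $[\,\cdot\,]$, the argument $Qf_j$ may be replaced by $a_j'$ without error. Next replace $a_j'$ by $a_j$. Then replace the law of the other leaf labels by the product of the $Pu_{j'}$, and replace $U'$ by $U^\circ$. This gives
\[
Q\tilde U-\sum_jX_j\lesssim\omega'+\sum_j\big([\|a_j'-a_j\|]+\|a_j\|\tau_j'\big).
\]
Since $\ip{\one}{X_j}=0$, we also have $\tilde Z-\bar Z\lesssim\omega'+\tau_j'$ for every $j$. As $X_j\lesssim\|a_j\|$,
\begin{equation}\label{eq:lin}
\frac{\|Q\tilde U\|^2}{\tilde Z}\le\frac{2\|\sum_jX_j\|^2}{\bar Z}
+C^{|\TT|}\Big(\omega'^2+\sum_j[\|a_j'-a_j\|^2]+\sum_j\|a_j\|^2(\tau_j'+\omega')\Big).
\end{equation}

\emph{Expectations.} Condition on the shape of $\TT$, and let $\nu=\emp(m)$. We have the following bounds.
\begin{itemize}
\item $\E v(\nu)=\E\|a_j\|^2\le M(\theta)+C\theta/n$.
\item $\E\omega'^2\le C(n^{-1}+\sigma^2)$. Also $\E\|\bar a(\nu)\|^2\le C/n$, because $\bar a(\nu)$ is the posterior mean of an average of the independent centred vectors $Qe_{g_i}$.
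\item By \eqref{eq:tau}, $\E\|a_j\|^2\tau_j'\le C|\TT|(\gamma+\varepsilon+h)\E\|a_j\|^2+Ce^{-cn}$.
\item If the $w_j$ are distinct and avoid the last $\theta$ vertices, the other leaves act as $\ell-1$ further revealed labels. By exchangeability and orthogonality of martingale increments,
\[
\E\|a_j'-a_j\|^2\le M_\iota(\theta+\ell)-M_\iota(\theta)+C\ell(\ell+\theta)/n .
\]
\item $\|a_j\|^2\omega'\le\gamma\|a_j\|^2+C\omega'^2/\gamma$, and $v^{1/2}\|\bar a\|\le\gamma v+\|\bar a\|^2/\gamma$.
\end{itemize}
Given the tree and the outside data, the $u_j$ are independent with law $\nu$. So Lemma \ref{l:contr} applies to the first term of \eqref{eq:lin}, and $W(\nu,\zeta_t)\le\gamma$ w.o.p.

Choose $R$ with $\E\kappa(\TT)\le1/8$. Then choose $\gamma$ small, and then $h$ and $\varepsilon$ small. For all $\theta\le\sqrt n$ we obtain
\begin{equation}\label{eq:rec}
M(\theta)\le\tfrac12M(\theta)+\E\Big[C_1^{|\TT|}\big(M_\iota(\theta+\ell)-M_\iota(\theta)\big);\,|\TT|\le\sqrt n\Big]+C\Big(\frac{1+\theta}n+\sigma^2\Big).
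\end{equation}

\emph{Summation.} Choose $\lambda>0$ with $\E\,C_1^{|\TT|}(e^{\lambda\ell}-1)\le1/4$, and put $S=\sum_{0\le\theta\le\sqrt n}e^{-\lambda\theta}M(\theta)$. Shifting the index and using $M_\iota\le M\le C$,
\[
\sum_{0\le\theta\le\sqrt n}e^{-\lambda\theta}\big(M_\iota(\theta+\ell)-M_\iota(\theta)\big)\le(e^{\lambda\ell}-1)S+Ce^{\lambda\ell-\lambda\sqrt n}.
\]
So \eqref{eq:rec} gives $S\le\frac34S+C(n^{-1}+\sigma^2)$. Finally $M(1)\le e^\lambda S$. \qed
\end{proof}

\subsection*{S6. Proof of Proposition \ref{p:part}}

By Lemma \ref{l:fix}(c), the partitions $\Pi_t$ for rational $t$ change at no more than $K-1$ real points. These are the critical densities. For any other $t$, choose rationals $t_0<t<t_1<t_2$ with a common partition, and call it $\Pi_t$. Lemma \ref{l:sharp} applies at $t_1$, and data at density $t$ can be generated from data at $t_1$.

\emph{Part (i).} We have $\|Qp_a(z)\|^2=n^{-2}\sum_{i,j:z_i=z_j=a}\ip{Qe_{g_i}}{Qe_{g_j}}$. In each term with $i\ne j$, condition on the data and on $g_j$. Lemma \ref{l:sharp} with $E_c=0$ gives
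\[
\E\|Qp_a(z)\|^2\le C/n+CM(1)^{1/2}\le Cn^{-1/2}.
\]

\emph{Part (ii).} We show that Steps 1--3 give \eqref{eq:span} for some design. Choose $\delta$ with $(1-2\delta)t>t_0$, and $b\ge t\max B_{kl}$. Partition $\cD$ into $\zeta_{t_0}$-continuity sets $\cD_1,\dots,\cD_J$, finely enough that the vectors $p^*_a=\int_{\cD_a}u\,d\zeta_{t_0}$ span $V$. Thin $G^0$ to density $t_0$, and round the predictor in \eqref{eq:xi} to these sets. With probability $e^{-o(n)}$, the resulting clustering has table within $o(1)$ of $(\pi_kp_a^*(k))$.

For profiles $p$, define a law $\Psi(p)$ as follows. Draw $(k,a)$ with probability $\pi_kp_a(k)$. Record $a$ together with independent Poisson counts of means $\delta t(Bp_{a'})(k)$, $a'\in[J]$.

Suppose that all $p_a\in V$ and $\Psi(p)=\Psi(p^*)$. Finite mixtures of product Poisson laws are identifiable, because their generating functions are sums of distinct exponentials. So the joint law of $a$ and the vector of means is the same for $p$ and $p^*$. That vector depends only on the class of $k$. For $p^*$ it differs between classes, by Lemma \ref{l:fix}(b), so it does for $p$ too. The two tables of (class, group) therefore agree up to a permutation of the classes. They have the same rank, and so $p$ spans $V$. By compactness there is $\gamma_0>0$ such that \eqref{eq:span} holds with $c=\gamma_0$ whenever $\Psi(p)$ is within $\gamma_0$ of $\Psi(p^*)$ and all $\|Qp_a\|\le\gamma_0$.

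For fixed $g$ and $z$, one edge of $G^1$ changes two records. Apply the bounded differences inequality given the number of edges, and a Poisson tail bound for that number. The empirical law in Step 3 is then within $\gamma_0/5$ of $\Psi(p(z))$, except with probability $e^{-c_0n}$, uniformly in $g,z$.

Take $\Psi$ within $\gamma_0/5$ of $\Psi(p^*)$. Take $\beta,\gamma$ so small that $(b+2)\beta<c_0$, and that $\Psi(p)$ is within $\gamma_0/5$ of $\Psi(p^*)$ for all tables within $2\gamma+2\beta$ of that of $p^*$. Take the design's table within $\gamma/2$ of that of $p^*$. Let $\eta$ be given by Lemma \ref{l:amp}. Take the working model so close to the law of $(g,G^0)$ that both likelihood ratios have second moment at most $e^{\eta n/4}$.

By Cauchy--Schwarz, the rounded predictor meets the target of Step 2 with probability at least $e^{-\eta n/4-o(n)}$ in the working model. So does $z^*$, which is optimal there. By Cauchy--Schwarz again, $z^*$ meets it with probability at least $e^{-\eta n}$ in the true model.

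By Lemma \ref{l:amp}, w.o.p.\ some candidate has $\Psi(p(z))$ within $\gamma_0/5$ of $\Psi(p^*)$. The list is independent of $G^1$ given $g$. A union bound shows that w.o.p.\ $\Psi(p(\hat z))$ is within $\gamma_0$ of $\Psi(p^*)$. Together with (i), this proves \eqref{eq:span}. \qed

\subsection*{S7. Proofs of Theorems \ref{t:level} and \ref{t:power}}

Suppose that $\E A_1=\E A_2$. Exchanging the two networks on any set of pairs preserves the law of the split data. It fixes $G^0$ and $G^1$, and changes the sign of $D$ on those pairs. Each $p$-value is therefore valid, and $\sum_s2^{-s}\alpha\le\alpha$. This proves Theorem \ref{t:level}.

For Theorem \ref{t:power}, use the design of Section S6. Condition on $g$ and $\hat z$, and write $p_a=p_a(\hat z)$. The $D_{ij}$, $i<j$, are independent, with means $\delta t\Delta_{g_ig_j}/n$ and variances $O(1/n)$. Hence
\begin{align*}
n^{-1/2}\sum_{i:\hat z_i=a}\hat\rho_{ia'}&=\delta t\sqrt n\,\ip{p_a}{\Delta p_{a'}}+O_p(1),\\
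n^{-1/2}\Big(\sum_{i,a}\hat\rho_{ia}^2-\sum_{i,j}D_{ij}^2\Big)&=(\delta t)^2n^{-1/2}\sum_{i,a}(\Delta p_a)(g_i)^2+O_p(1).
\end{align*}
In the second line the bracket is $\sum_i\sum_{j\ne j',\,\hat z_j=\hat z_{j'}}D_{ij}D_{ij'}$. After centring the $D_{ij}$, it has $O(n^2)$ linear terms of variance $O(1/n)$ and $O(n^3)$ quadratic terms of variance $O(n^{-2})$, all uncorrelated. The same count gives $\E T^*=O(1)$. By Markov's inequality, it suffices to show that $T\to\infty$ in probability.

By \eqref{eq:span}, with probability tending to one,
\[
\sum_a\|\Delta Pp_a\|^2\ge c\|\Delta P\|^2,\qquad \sum_{a,a'}\ip{Pp_a}{\Delta Pp_{a'}}^2\ge c^2\|P\Delta P\|^2 .
\]
Also $\|Qp_a\|=O_p(n^{-1/4})$. Passing to subsequences, there are two cases. If $n^{1/4}\|\Delta P\|\to\infty$, the second statistic diverges. If $n^{1/4}\|\Delta P\|$ is bounded, then $\sqrt n\|P\Delta P\|\to\infty$ and
\[
\ip{p_a}{\Delta p_{a'}}=\ip{Pp_a}{\Delta Pp_{a'}}+O_p(n^{-1/2}),
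\]
so the first part of $T$ diverges. \qed

\subsection*{S8. Proof of Theorem \ref{t:lower}}

It suffices to work at the density $t_1$ of Section S6. Write
\[
\Delta^{(0)}=Q\Delta Q,\qquad \Delta^{(1)}=P\Delta Q+Q\Delta P,\qquad \Delta^{(2)}=P\Delta P,
\]
and consider $\cY(0,0)$ with $E_c=3\Delta^{(c)}$. Take $h,\varepsilon$ from Lemma \ref{l:sharp}, and put $\varepsilon_0=\varepsilon/3$. Forgetting the colours and the revealed classes gives the two networks. Under $H_0$ the signs are independent fair coins, and everything else has the same law as under the alternative.

Apply the chain rule for the Kullback--Leibler divergence to the signs, in increasing order of colour. For an edge of colour $c$, conditioning also on all other signs of colour $c$ can only increase its term. A sign with mean $x$ has divergence at most $x^2$ from a fair coin. So colour $c$ contributes at most the expected sum, over its edges, of the squared conditional mean of the sign.

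Let $\cY_c$ be the data without the signs of colours above $c$. These are equivalent to $\cY(0,0)$ with $E_{c'}=0$ for $c'>c$. The sign of an added edge $ij$ of colour $c$ has conditional mean $\E[E_{c,g_ig_j}\mid\cY_c]/\E[B_{g_ig_j}\mid\cY_c]$. By Mecke's formula and exchangeability,
\[
\mathrm{KL}\le Cn\sum_{c=0}^2\E\Big(\E\big[\ip{e_{g_1}}{\Delta^{(c)}e_{g_n}}\bigm|\cY_c\big]\Big)^2 .
\]

For $c=0,1$, the inner product is a sum of terms containing $Qe_{g_1}$ or $Qe_{g_n}$. Conditioning on the label of the other vertex bounds the $c$-th summand by $C\|\Delta^{(c)}\|^2M(1)$. Lemma \ref{l:sharp} applies with $\sigma=0$ for $c=0$, and with $\sigma\le3\|\Delta^{(1)}\|$ for $c=1$. The last summand is at most $C\|\Delta^{(2)}\|^2$. Since $\|\Delta^{(1)}\|\le2\|\Delta P\|$,
\[
\mathrm{KL}\le C\big(\|\Delta^{(0)}\|^2+\|\Delta^{(1)}\|^2+n\|\Delta^{(1)}\|^4+n\|\Delta^{(2)}\|^2\big)\le C\big(\|\Delta\|^2+d_n(\Delta)\big).
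\]
The Bretagnolle--Huber inequality $d_{\rm TV}^2\le1-e^{-\mathrm{KL}}$ completes the proof. \qed

\subsection*{S9. Proof of Proposition \ref{p:ex}}

(a) Every equitable partition refines $\Pi^{\rm eq}$. If $t\lambda_1<1$, the planted tree at density $t_0$ dies out almost surely. On a tree without leaves, $U^\circ$ is constant on the classes of $\Pi^{\rm eq}$. Let $R\to\infty$ in Lemma \ref{l:fix}(a).

(b) Let $\lambda$ be an eigenvalue of $B$ on $V^\perp$. Since $\zeta_{t_1}$ has mean $\one$, Jensen's inequality gives
\[
H_r(t_1)\ge t_1^r\|QB^rQ\|^2/\ip{\one}{B^r\one}\ge(t_1\lambda^2/\lambda_1)^r .
\]
Lemma \ref{l:growth} forces $t\lambda^2<\lambda_1$, which proves the first claim. If $V$ contains the range of $B$, then by Lemma \ref{l:fix}(b) it is the unital algebra generated by that range. This proves the second.

(c) For $t>t_c$, use (b). For $t$ slightly below $t_c$, Mossel et al.\ \cite{MNS} proved that, in the Bernoulli graph with edge probabilities $ta/n$ and $tb/n$, the posterior probability that two fixed vertices share a community tends to $1/2$ in probability. By the expansion in Section S6, the profiles of every clustering are then asymptotically constant. Property \eqref{eq:span} transfers to that graph as in Section S1, so $\Pi_t$ has a single class. Monotonicity covers all smaller $t$. \qed

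\end{document}
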